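# On the Optimal Redundancy of Reconstruction Codes for Deletion-Substitution Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Song, Cai and Quek proved that a $q$-ary code of length $n$ and Hamming distance at least two can be reconstructed from about $(q^2-1)n^2$ reads of the single-deletion two-substitution channel. We determine how far a better choice of code can lower the coefficient $q^2-1$. Fix $q\ge 2$ and let $\gamma_q=(q-1)^2\max\{1,\frac{q+4}{2q}\}$. Every coefficient above $\gamma_q$ is attainable with at most $1+o(1)$ redundant symbols, while every coefficient below $\gamma_q$ requires at least $\log_q\log_q n-o(1)$. This follows from a formula for the channel with any fixed numbers $t\ge1$ of deletions and $s\ge1$ of substitutions. For prime powers $q$, the formula gives the largest size of an $N$-read reconstruction code up to a factor $1+o(1)$. It holds for all $N\ge(1+\varepsilon)V$, where $V$ is an explicit multiple of $n^{t+s-1}$, except in one narrow window when $t=1$. For other $q$ it holds within a factor of two, and within $1+o(1)$ whenever its value is much larger than $q^n/n$.

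**Index Terms.** Sequence reconstruction, optimal redundancy, deletion, substitution, cyclotomy.

## I. Introduction

In Levenshtein's reconstruction model [1], a decoder receives $N$ distinct corrupted versions of a codeword, called *reads*. Decoding is always possible exactly when the error balls of any two codewords share fewer than $N$ sequences. A code with this property is an $N$-read *reconstruction code*. Reads and redundancy can be exchanged for each other, and one would like to know the least redundancy for each $N$.

Cai, Kiah, Nguyen and Yaakobi [2] constructed reconstruction codes for a single edit. Chrisnata, Kiah and Yaakobi [3] showed by a clique cover that two reads of the single-deletion channel require redundancy $\log\log n-O(1)$. For several deletions, Sun and Ge [4] lowered the number of reads at constant cost by limiting the number of runs. They later bounded intersections of deletion balls in terms of run counts and intersections at smaller radii [5].

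For one deletion and one substitution, Li, Sun and Ge [6] constructed binary codes with redundancy at most $0$, $1$, $2$ and $\log_2\log_2n+3$ for $N=4n-8$, $3n-4$, $2n+9$ and $n+21$, respectively. Constant $N$ is treated in [6], [7]. For one deletion and two substitutions, Song, Cai and Quek [8] proved that sequences at Hamming distance at least two share at most $(q^2-1)n^2-(3q^2+5q-5)n+O_q(1)$ reads. This is tight for the worst pair of sequences. A code may avoid the worst pairs, however, and [8] does not address the cost of doing so.

This paper determines that cost. For $t$ deletions and $s$ substitutions, we identify six families of mutually confusable sequences, each of which bounds the size of a code. In the range of Theorem 1, we then construct codes that meet the combined bound, up to a factor $1+o(1)$ when $q$ is a prime power. For the channel of [8] and $q=2,3,4$, the coefficients $3$, $8$, $15$ can be lowered to any value above $3/2$, $14/3$, $9$ with at most $1+o(1)$ redundant symbols. No bounded redundancy reaches a coefficient below these values. To our knowledge, matching lower bounds on redundancy were not previously available for this channel.

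Several ingredients come from earlier work. The classification of pairs by their common one-error descendants appears in [6] for $q=2$ and $t=s=1$, and our Claim 1 is a mixed-error analogue of the layer decomposition in [5]. The clique-cover method is from [3] (see also [9]). Limits on runs and on periodic substrings are used in [2], [4], [6]. To reach the exact constants, we combine these ideas with Gumm's check digit [10], a checksum built from Wilson's theorem on cyclotomy [11], and a modification of the Kabatyanskii–Panchenko construction [12].

Section II states the main result. Section III estimates the intersection of two error balls. Section IV proves the bound on the code size, and Section V gives the construction. Two counting claims are proved in Appendix A.

## II. Preliminaries

Fix integers $q\ge2$ and $t,s\ge1$, and a real $\varepsilon>0$. Put $T=t+s$. Throughout, $n$ is sufficiently large, implied constants may depend on $q,t,s,\varepsilon$, and **all logarithms have base $q$**.

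Let $\Sigma_q=\{0,\dots,q-1\}$, $[i,j]=\{i,\dots,j\}$ and $[n]=[1,n]$. A sequence $x$ has length $|x|$, substrings $x_{[i,j]}$, and $r(x)$ runs. It has *period* $p$ if $x_i=x_{i+p}$ whenever both symbols exist. Hamming distance is denoted by $d_H$.

The ball $B_{a,b}(x)$ consists of the sequences obtained from $x$ by exactly $a$ deletions and at most $b$ substitutions. Write $B_{a,b}(x,y)=B_{a,b}(x)\cap B_{a,b}(y)$. Given $N$, distinct $x,y\in\Sigma_q^n$ *conflict* if $|B_{t,s}(x,y)|\ge N$. Let $M(n,N)$ be the largest size of a subset of $\Sigma_q^n$ with no conflicting pair. The optimal redundancy is $\rho(n,N)=n-\log M(n,N)$.

Define
$$\alpha(r)=\frac{r^{t-1}((q-1)n)^s}{(t-1)!\,s!},\qquad \beta(r)=\frac{r^{t}((q-1)n)^{s-1}}{t!\,(s-1)!},$$
and put
$$\mu=\frac{(q-1)n}{q},\qquad V=\alpha(\mu),\qquad \kappa=\frac{\beta(\mu)}{V}=\frac{s}{tq}.$$

**Table 1.** Thresholds $\theta_j$ and weights $\omega_j$. Here $\alpha=\alpha(r)$ and $\beta=\beta(r)$.

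| $j$ | $\theta_j(r)$ | $c_j=\theta_j(\mu)/V$ | $\omega_j$ |
|---|---|---|---|
| 1 | $2\alpha+2\beta$ | $2+2\kappa$ | $2$ |
| 2 | $\alpha+q\beta$ | $1+q\kappa$ | $q$ |
| 3 | $2\alpha$ | $2$ | $\frac12\log n$ |
| 4 | $\min\{2\alpha,\alpha+q\beta\}$ | $\min\{2,1+q\kappa\}$ | $\log n$ |
| 5 | $\alpha+2\beta$ | $1+2\kappa$ | $(q-1)\log n$ |
| 6 | $2\beta$ | $2\kappa$ | $(q-1)n$ |

The *level* $\lambda(r)$ is the largest $j$ with $\theta_j(r)\ge N$, or $0$ if there is none. Set $\omega_0=1$. Then $\lambda$ is nondecreasing and $\omega_0\le\dots\le\omega_6$. Let $R$ be the number of runs of a uniformly random sequence in $\Sigma_q^n$, and define
$$\phi=\mathbb E\,\frac1{\omega_{\lambda(R)}}=\sum_{r=1}^n\binom{n-1}{r-1}\frac{(q-1)^{r-1}}{q^{n-1}\,\omega_{\lambda(r)}}.$$
Let $\bar q$ be the least prime power with $\bar q\ge q$. Define $\bar\phi$ in the same way from the weights $\bar\omega_6=(\bar q-1)n$ and $\bar\omega_j=\omega_j$ for $j\le5$.

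**Theorem 1.** *Suppose $N\ge(1+\varepsilon)V$. If $t=1$, suppose also that $|N-2V|\ge n^{s-1}\log^3n$. Then, uniformly in $N$,*
$$(1-o(1))\,\bar\phi\,q^n\le M(n,N)\le(1+o(1))\,\phi\,q^n .$$

If $q$ is a prime power, then $\bar\phi=\phi$, so $\rho(n,N)=-\log\phi+o(1)$. For every $q$ we have $\phi/\bar\phi\le(\bar q-1)/(q-1)<2$ and $\phi-\bar\phi\le1/n$. Hence the two bounds also agree asymptotically whenever $n\phi\to\infty$.

**Corollary 1.** *Let $N=(c+o(1))V$, where $c>1$ is fixed and differs from $c_1,\dots,c_6$. Let $j$ be the largest index with $c_j>c$, or $0$ if there is none. If $j\le5$ or $q$ is a prime power, then $\rho(n,N)=\log\omega_j+o(1)$.*

*Proof.* We have $\lambda(r)=j$ whenever $|r-\mu|\le n^{2/3}$. By Hoeffding's inequality, $\phi=1/\omega_j+O(n^{-2})$ and $\bar\phi=1/\bar\omega_j+O(n^{-2})$. Apply Theorem 1. ∎

**Corollary 2.** *Let $t=1$, $s=2$ and $N=(\gamma+o(1))n^2$ for a fixed $\gamma>0$. Put $\gamma_q=(q-1)^2\max\{1,\frac{q+4}{2q}\}$. If $\gamma>\gamma_q$, then $\rho(n,N)\le1+o(1)$. If $\gamma<\gamma_q$, then $\rho(n,N)\ge\log\log n-o(1)$.*

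*Proof.* Here $V=(q-1)^2n^2/2$, $c_3=c_4=2$, $c_5=1+4/q$ and $c_6=4/q$. In Corollary 1, we have $j\le2$ for $c$ slightly above $\max\{c_4,c_5\}$, and $j\in\{4,5\}$ for $c$ slightly below it. Finally, $\rho(n,N)$ is nonincreasing in $N$. ∎

**Table 2.** The single-deletion two-substitution channel with $N=(\gamma+o(1))n^2$. Each entry is an interval of $\gamma$, and $v=(q-1)^2/2$.

| $\rho(n,N)$, up to $o(1)$ | $q=2$ | $q=3$ | $q=4$ | $q\ge5$ |
|---|---|---|---|---|
| $0$ | $(2,\infty)$ | $(\frac{20}3,\infty)$ | $(\frac{27}2,\infty)$ | $(3v,\infty)$ |
| $\log_3 2$ | none | $(6,\frac{20}3)$ | none | none |
| $1$ | $(\frac32,2)$ | $(\frac{14}3,6)$ | $(9,\frac{27}2)$ | $(2v,3v)$ |
| $\log\log n$ | $(1,\frac32)$ | none | none | $(\frac{q+4}{q}v,2v)$ |
| $\log((q-1)\log n)$ | as above | $(\frac83,\frac{14}3)$ | $(\frac92,9)$ | $(v,\frac{q+4}qv)$ |
| $\log((q-1)n)$ | $(\frac12,1)$ | $(2,\frac83)$ | none above $v$ | none above $v$ |

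**Example 1.** Theorem 1 also describes the transitions between steps. Let $q=2$, $t=1$, $s=2$, and let $G$ be the standard normal distribution function. For fixed $z$, the central limit theorem gives
$$M\big(n,\lfloor 2n^2+zn^{3/2}\rfloor\big)\sim\frac{1+G(z)}2\,2^n,\qquad M\big(n,\lfloor\tfrac32n^2+zn^{3/2}\rfloor\big)\sim\frac{G(z)}2\,2^n .$$
Similarly, for $q=2$ and $t=s=1$ we get $M(n,3n-4)\sim\frac34 2^n$. Thus the optimal redundancy at this value of $N$ from [6] tends to $\log_2(4/3)$.

From now on, $N$ satisfies the hypotheses of Theorem 1, except in Remark 1.

### A. Pairs with a common one-error descendant

For distinct $x,y\in\Sigma_q^n$, put $k=|B_{1,0}(x,y)|$ and $h=|B_{0,1}(x,y)|$. Then $h$ equals $q$, $2$ or $0$ according as $d_H(x,y)$ is $1$, $2$ or larger. One error changes the number of runs by at most two, so
$$k+h>0\quad\Longrightarrow\quad|r(x)-r(y)|\le4.\tag{1}$$

Let $i$ and $j$ be the first and last positions where $x$ and $y$ differ. If $i=j$, call the pair a *substitution*. If $i<j$, call it

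- a *flip* of length $j-i+1$ if $x_{[i,j]}=abab\cdots$ and $y_{[i,j]}=baba\cdots$ for some symbols $a\ne b$;
- a *hop* of span $j-i$ if $\{x_{[i,j]},y_{[i,j]}\}=\{ab^{j-i},b^{j-i}c\}$ for some symbols $a,c\neq b$.

A flip of length two is a *transposition*. The next lemma is standard (compare [2], [6]).

**Lemma 1.** *We have $k\le2$, with equality exactly for flips. A substitution has $k=1$. If $d_H(x,y)=2$ and $k\ge1$, the pair is a hop.*

*Proof.* Suppose that deleting position $u$ of $x$ and position $u'\ge u$ of $y$ gives the same sequence. Then $u\le i\le j\le u'$, and $y_l=x_{l+1}$ for $u\le l<u'$. It follows that $x_u=\dots=x_i$. So the common sequence is $x$ with position $i$ deleted, and
$$y_l=x_{l+1}\qquad(i\le l<j).\tag{2}$$
If instead $u'\le u$, the common sequence is $y$ with position $i$ deleted, and (2) holds with $x,y$ exchanged. Conversely, each version of (2) yields the stated common sequence.

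These two candidates coincide exactly when $i=j$. For $i<j$, both versions of (2) hold exactly for flips. If $d_H(x,y)=2$, then (2) gives $y_i=x_{i+1}=y_{i+1}=\dots=x_j$, so the pair is a hop. The other version is symmetric. ∎

Consequently, every pair with $(k,h)\notin\{(0,0),(1,0)\}$ appears in Table 3.

**Table 3.** The relevant kinds of pairs.

| Pair | $(k,h)$ | $k\alpha+h\beta$ |
|---|---|---|
| transposition | $(2,2)$ | $\theta_1$ |
| substitution | $(1,q)$ | $\theta_2$ |
| flip of length at least three | $(2,0)$ | $\theta_3$ |
| hop other than a transposition | $(1,2)$ | $\theta_5$ |
| any other pair at Hamming distance two | $(0,2)$ | $\theta_6$ |

### B. Typical sequences and run counts

Put $L=\lceil3\log n\rceil$ and $\Delta=\lceil\log^3n\rceil$. A sequence is *$\ell$-regular* if none of its substrings of length $\ell$ has a period in $[2t]$. Call $x\in\Sigma_q^n$ *typical* if it is $L$-regular and $|r(x)-\mu|\le n^{2/3}$.

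The fraction of sequences that are not $L$-regular is at most $2tnq^{2t-L}=O(n^{-2})$. Also, $R-1$ is binomial with parameters $n-1$ and $1-1/q$. By Hoeffding's inequality, all but a fraction $O(n^{-2})$ of sequences are typical. This fraction is $o(\phi)$, because $\phi\ge1/((q-1)n)$.

Let $I_j=\{r\in[n]:\lambda(r)=j\}$, which is an interval. We ignore levels for which it is empty. Let $\partial_j$ be the set of integers within $3\Delta$ of an endpoint of $I_j$, and put $F(r)=\Pr[R\le r]$.

**Lemma 2.** *For $r\in I_j$ we have $F(r)\le\omega_j\phi$. Moreover, $\Pr[R\in\partial_j]=o(\omega_j\phi)$.*

*Proof.* The first statement holds because $\omega_{\lambda(u)}\le\omega_j$ for all $u\le r$.

Write $\pi_u=\Pr[R=u]$. For $|u-\mu|\le2n^{2/3}$,
$$\pi_{u+1}/\pi_u=(q-1)(n-u)/u=1+O(n^{-1/3}).$$
For every integer $r$,
$$\Pr\big[|R-r|\le3\Delta\big]=\sum_{u\le r}(\pi_{u+3\Delta}-\pi_{u-3\Delta-1}).$$
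Each term with $|u-\mu|\le n^{2/3}$ is $O(\Delta n^{-1/3}\pi_u)$, and the other terms contribute $O(n^{-2})$. The sum is therefore at most $o(F(r))+O(n^{-2})$, uniformly in $r$. Apply this at both endpoints of $I_j$. ∎

## III. Intersection of Error Balls of Regular Sequences

The following lemma shows that $k$, $h$ and $r(x)$ determine the intersection size to leading order.

**Lemma 3.** *If $x\in\Sigma_q^n$ is $L$-regular and $y\in\Sigma_q^n\setminus\{x\}$, then*
$$|B_{t,s}(x,y)|=k\,\alpha(r(x))+h\,\beta(r(x))+O(n^{T-2}\log^2n).$$

We use two claims, proved in Appendix A. In both, $a,a'\in[0,t]$ and $b,b'\in[0,s]$, and the sequences $x,y$ have lengths in $\{n-1,n\}$.

**Claim 1.** *Let $x$ be $2L$-regular and let $|x|-a=|y|-a'$. For $0\le i\le\min\{a,a'\}$ and $0\le j\le\min\{b,b'\}$, there are sets*
$$W_{i,j}\subseteq B_{a-i,b-j}(x)\cap B_{a'-i,b'-j}(y),\qquad|W_{i,j}|=O(L^{a+b-i-j}),$$
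*such that*
$$B_{a,b}(x)\cap B_{a',b'}(y)=\bigcup_{i,j}\ \bigcup_{w\in W_{i,j}}B_{i,j}(w).$$

**Claim 2.** *If $x$ is $2L$-regular and $a+b\ge1$, then*
$$|B_{a,b}(x)|=\frac{r(x)^a((q-1)n)^b}{a!\,b!}+O(Ln^{a+b-1}).$$

*Proof of Lemma 3.* Apply Claim 1 with $(a,b)=(a',b')=(t,s)$. Since $x\ne y$, the set $W_{t,s}$ is empty. Each index with $i+j\le T-2$ contributes $O(L^{T-i-j}n^{i+j})=O(L^2n^{T-2})$ sequences. Apart from these, $B_{t,s}(x,y)$ is covered by the $k+h$ balls
$$B_{t-1,s}(w),\ \ w\in B_{1,0}(x,y),\qquad\text{and}\qquad B_{t,s-1}(w),\ \ w\in B_{0,1}(x,y).\tag{3}$$
All of these balls are contained in $B_{t,s}(x,y)$.

Each center $w$ in (3) arises from $x$ by at most one error. Hence $|r(w)-r(x)|\le2$. Also, every substring of $w$ of length $2L$ contains a substring of $x$ of length $L$, so $w$ is $2L$-regular. By Claim 2, the balls in (3) have sizes $\alpha(r(x))$ and $\beta(r(x))$, respectively, up to $O(Ln^{T-2})$.

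Now apply Claim 1 to two of the balls in (3), so that $a+b=T-1$. If they are of the same kind, their centers differ and $W_{a,b}=\emptyset$. If they are of different kinds, then $i\le t-1$ and $j\le s-1$. In both cases only indices with $i+j\le T-2$ contribute, so the two balls share $O(Ln^{T-2})$ sequences. Since $k+h\le q+2$, the lemma follows. ∎

**Lemma 4.** *Let $x$ be typical, let $y\ne x$, and put $\theta=k\alpha+h\beta$.*

1. *If $\theta(r(x)-\Delta)\ge N$, then $x$ and $y$ conflict.*
2. *If $x$ and $y$ conflict, then the pair appears in Table 3 and $\theta(r(x)+\Delta)\ge N$.*

*Proof.* If $h=0$ and $k\le1$, then $\theta(r(x)\pm\Delta)$ and $|B_{t,s}(x,y)|$ are at most $(1+o(1))V<N$. Both statements are then vacuous.

If $h=0$, $k=2$ and $t=1$, then $\theta$ is the constant $2V$. By hypothesis, $|N-2V|$ exceeds the error in Lemma 3, and both statements follow.

In every other case, $\theta$ is a nonconstant polynomial in $r$ with nonnegative coefficients, and its derivative is $\Theta(n^{T-2})$ for $r=(1+o(1))\mu$. Moving its argument by $\Delta$ changes it by $\Theta(n^{T-2}\log^3n)$, which again exceeds the error in Lemma 3. ∎

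**Remark 1.** Below $V$, the problem contains that of correcting one deletion. If $N\le(1-\varepsilon)V$, Lemma 3 shows that typical codewords have disjoint single-deletion balls, each of size $(1+o(1))\mu$. Hence $\rho(n,N)\ge\log((q-1)n)-o(1)$.

For $q=2$, Levenshtein [13] gave a code of size at least $2^n/(2n)$ in which every pair has $k=h=0$. By Lemma 3, its typical words show that this lower bound is within $1+o(1)$ bits of the truth for $n^{T-2}\log^3n\le N\le(1-\varepsilon)V$. We do not determine the additive constant in that range.

## IV. The Upper Bound on the Code Size

Let $\mathscr C$ be a code with no conflicting pair. Let $\mathscr C_j$ be the set of its typical words $x$ with $r(x)-\Delta\in I_j$. We prove that
$$\frac{|\mathscr C_j|}{q^n}\le(1+o(1))\frac{\Pr[R\in I_j\cup\partial_j]}{\omega_j}+O(n^{-2}).\tag{4}$$
Summing over $j$, adding the atypical words and applying Lemma 2 then gives $|\mathscr C|\le(1+o(1))\phi q^n$.

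### A. The levels $j\le5$

Put $m=\lfloor\log n-3\log\log n\rfloor$. For $0\le i\le m$, let $A_i$ be the binary sequence $0101\cdots$ of length $m$ with its first $i$ symbols complemented. Define
$$\begin{aligned}
\mathcal K_0&=\{0^m\},& \mathcal K_3&=\{A_i: i\text{ even}\},\\
\mathcal K_1&=\{01\,0^{m-2},\ 10\,0^{m-2}\},& \mathcal K_4&=\{A_i:0\le i\le m\},\\
\mathcal K_2&=\{a\,0^{m-1}:a\in\Sigma_q\},\qquad& \mathcal K_5&=\{0^{i-1}a\,0^{m-i}:i\in[m],\ a\ne0\}.
\end{aligned}$$
In every case $|\mathcal K_j|=(1+o(1))\omega_j$.

Suppose $y\ne x$ arises from $x$ by replacing a substring in $\mathcal K_j$ by another member of $\mathcal K_j$. The pair is a transposition for $j=1$, a substitution for $j=2$, a flip for $j=3$, and a flip or a substitution for $j=4$. For $j=5$, it has $k\ge1$ and $h\ge2$. Thus $k\alpha+h\beta\ge\theta_j$ in all cases. If $x\in\mathscr C_j$, then $x$ and $y$ conflict by Lemma 4.

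Cut the first $m\lfloor n/m\rfloor$ positions into blocks of length $m$. The fraction of sequences with no block in $\mathcal K_j$ is at most
$$(1-q^{-m})^{\lfloor n/m\rfloor}\le\exp(-\Omega(\log^2n))=O(n^{-2}).$$
Call two of the remaining sequences equivalent if their first block in $\mathcal K_j$ is at the same place and they agree outside it. Every class has exactly $|\mathcal K_j|$ members.

A class containing some $x\in\mathscr C_j$ contains no other codeword. Its members have run counts within $m+1\le\Delta$ of $r(x)$, and hence in $I_j\cup\partial_j$. Counting these disjoint classes proves (4).

### B. The level $j=6$

A pair at Hamming distance at most two has $h\ge2$, so $k\alpha+h\beta\ge\theta_6$. By Lemma 4, the balls $B_{0,1}(x)$ for $x\in\mathscr C_6$ are disjoint. Each has more than $\omega_6$ members, all with run counts in $I_6\cup\partial_6$. This proves (4), and with it the upper bound in Theorem 1.

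## V. Codes Meeting the Bound

Put $P=\lceil\log n+\log\log n\rceil$. Call $x$ *admissible* if it is typical and none of its substrings of length $P$ has period $2$. Constant strings have period $2$. So a flip involving an admissible sequence has length less than $P$, and a hop involving one has span less than $P$.

Let $U_j$ be the set of admissible $x$ for which both $r(x)$ and $r(x)+\Delta$ lie in $I_j$.

**Lemma 5.** *We have $|U_j|/q^n\ge\Pr[R\in I_j]-o(\omega_j\phi)$. Sequences from different sets $U_j$ do not conflict.*

*Proof.* Sequences from different sets have run counts more than $\Delta$ apart. By (1) and Lemma 4, they do not conflict.

Requiring typicality and $r(x)+\Delta\in I_j$ removes a fraction $o(\omega_j\phi)$ of $\Sigma_q^n$, by Lemma 2. It remains to bound the loss from periodic substrings.

The differences $x_{l+1}-x_l \bmod q$ of a random sequence are independent and uniform. Fix a window of length $P$. It has period $2$ with probability $q^{2-P}$, and this event depends only on the differences inside the window. Let $R'$ be one plus the number of nonzero differences elsewhere. Then $R'$ is independent of that event, and $R'\le R\le R'+P$.

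Take $r=\max I_j-\Delta$. The probability that $R\le r$ and some window has period $2$ is at most
$$nq^{2-P}F(r+P)\le\frac{q^2}{\log n}F(\max I_j)=o(\omega_j\phi),$$
again by Lemma 2. ∎

**Lemma 6.** *For each $j$, there is a function $f_j$ on $U_j$ that takes at most $(1+o(1))\bar\omega_j$ values and takes different values on any conflicting pair.*

The lower bound in Theorem 1 follows from these two lemmas. Choose a largest fiber of each $f_j$. The union of these fibers has no conflicting pair, and its size is at least
$$(1-o(1))\sum_j\frac{|U_j|}{\bar\omega_j}\ge\big((1-o(1))\bar\phi-o(\phi)\big)q^n=(1-o(1))\bar\phi q^n.$$

We now prove Lemma 6. If $x\in U_j$, then $\theta_i(r(x)+\Delta)<N$ for all $i>j$. For $j=3$ this also holds for $i=2$, because $\theta_4=\min\{\theta_2,\theta_3\}$. By Lemma 4, it suffices for $f_j$ to separate the following pairs.

| $j$ | Pairs to be separated |
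|---|---|
| 0 | none |
| 1 | transpositions |
| 2 | transpositions and substitutions |
| 3 | flips |
| 4 | flips and substitutions |
| 5 | flips, substitutions and hops |
| 6 | flips and all pairs at Hamming distance at most two |

Using one checksum for each kind of pair would multiply the numbers of values. We therefore need a single checksum at each level.

### A. The levels $j\le2$

Let $f_0$ be constant. As in [6], let $f_1(x)$ be the parity of the number of pairs $i<i'$ with $x_i>x_{i'}$. A transposition changes this number by one.

Level $2$ occurs only for $q\ge3$, since $\theta_2=\theta_5$ when $q=2$. We use the check-digit method of [10]. Identify $\Sigma_q$ with a group that has a permutation $\tau$ satisfying $g\,\tau(g')\ne g'\,\tau(g)$ for all $g\ne g'$. Then
$$f_2(x)=\tau(x_1)\,\tau^2(x_2)\cdots\tau^n(x_n)$$
changes under every substitution and every transposition.

Such a group exists for each $q\ge3$. If $q\not\equiv2\pmod4$, take the additive group of a product of finite fields, each with at least three elements. Let $\tau$ multiply each coordinate by a fixed element other than $0$ and $1$.

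If $q\equiv2\pmod4$, take $\{\pm1\}\times\mathbb Z_{q/2}$ with product $(\delta,u)(\delta',u')=(\delta\delta',u+\delta u')$, and let $\tau(\delta,u)=(\delta,1-\delta u)$. For $g=(\delta,u)$ and $g'=(\delta',u')$, the second coordinates of $g\tau(g')$ and $g'\tau(g)$ differ by
$$(1+\delta\delta')(u-u')+\delta-\delta'.$$
This equals $2(u-u')$ if $\delta=\delta'$, and $\pm2$ otherwise. It is nonzero for $g\neq g'$, because $q/2$ is odd and at least three.

### B. The levels $j=3$ and $j=4$

The primes in this subsection and the next exist by the prime number theorem for arithmetic progressions.

For $j=3$, choose a prime $p>P/2$ with $p\sim P/2$, and let
$$f_3(x)=\sum_{i\text{ even}}x_i\bmod p.$$
This sum is used against transpositions in [6, Remark 4.3]. A flip of length less than $P$ changes between $1$ and $P/2$ even positions, all by the same nonzero integer of absolute value less than $q<p$. Hence it changes $f_3$.

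For $j=4$, choose a prime $p>P$ with $p\sim P$ and a primitive root $\zeta$ modulo $p$. Let
$$f_4(x)=\sum_{i=1}^n(-\zeta)^ix_i\in\mathbb F_p.$$
Consider a flip of length $\ell<P$, or a substitution with $\ell=1$, that starts at $i$ and exchanges the symbols $a$ and $b$. It changes $f_4$ by
$$\pm(a-b)\,\zeta^i\,\frac{\zeta^\ell-1}{\zeta-1}\ne0.\tag{5}$$

### C. The level $j=5$

Here the checksum must identify both the position and the value of one foreign symbol in a run, whichever symbol forms the run. We use the following theorem of Wilson.

**Lemma 7** ([11])**.** *Fix integers $e\ge1$ and $q\ge2$. Let $p\equiv1\pmod e$ be a sufficiently large prime, and let $\operatorname{ind}:\mathbb F_p^*\to\mathbb Z_e$ be a discrete logarithm reduced modulo $e$. Given any values $\chi(a,b)\in\mathbb Z_e$ for $0\le b<a<q$, there is an injection $\psi:\Sigma_q\to\mathbb F_p$ such that $\operatorname{ind}(\psi(a)-\psi(b))=\chi(a,b)$ for all $a>b$.*

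Take $e=q-1$. Choose a prime $p>eP$ with $p\sim eP$ and
$$p\equiv1\pmod{4e}\ \text{ if $q$ is even},\qquad p\equiv e+1\pmod{2e}\ \text{ if $q$ is odd}.$$
Both residues are coprime to their moduli. Let $\zeta$ generate the kernel of $\operatorname{ind}$, which has order $H=(p-1)/e\ge P$.

- If $q$ is even, then $4\mid H$. So $\operatorname{ind}(-1)=0$, and $-\zeta=\zeta^{1+H/2}$ has order $H$. Let $\chi(a,b)=\chi(b,a)$ be a proper edge coloring of the complete graph on $\Sigma_q$ with $q-1$ colors.
- If $q$ is odd, then $H$ is odd. So $\operatorname{ind}(-1)=e/2$, and $-\zeta$ has order $2H$. For $a\neq b$, let $d\in[e]$ be the residue of $a-b$ modulo $q$. Put $\chi(a,b)=d$ if $d\le e/2$, and $\chi(a,b)=q-d+e/2$ otherwise.

In both cases, $a\mapsto\chi(a,b)$ is injective on $\Sigma_q\setminus\{b\}$, and $\chi(b,a)=\chi(a,b)+\operatorname{ind}(-1)$ in $\mathbb Z_e$. The injection $\psi$ from Lemma 7 therefore satisfies $\operatorname{ind}(\psi(a)-\psi(b))=\chi(a,b)$ for all $a\ne b$. Define
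$$f_5(x)=\sum_{i=1}^n\zeta^i\psi(x_i)\in\mathbb F_p .$$

A substitution changes $f_5$ because $\psi$ is injective. A flip of length $\ell<P$ starting at $i$ changes it by
$$\pm\zeta^i\big(\psi(a)-\psi(b)\big)\sum_{l=0}^{\ell-1}(-\zeta)^l.$$
This is nonzero because $-\zeta$ has order at least $P$.

Finally, a hop between $ab^\ell$ and $b^\ell c$, starting at $i$ and of span $\ell<P$, changes $f_5$ by
$$\pm\Big(\zeta^i\big(\psi(a)-\psi(b)\big)-\zeta^{i+\ell}\big(\psi(c)-\psi(b)\big)\Big).$$
If this were zero, applying $\operatorname{ind}$ would give $\chi(a,b)=\chi(c,b)$, so $a=c$. Then $\zeta^\ell=1$, contradicting $0<\ell<H$. Thus $f_5$ separates all the required pairs with $p\sim\omega_5$ values.

### D. The level $j=6$

Following [12], we combine inner Hamming syndromes with an outer code over a prime field of almost the same size. The inner columns are chosen so that flips are also detected.

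Put $X=(\bar q-1)n$ and $\eta=(\log n)^{-1/2}$. Let $Q$ be the least power of $\bar q$ with $Q\ge\log^3n$. Define the integer $g$ by $Q^g\le X<Q^{g+1}$, so that $g=\Theta(\log n/\log\log n)$. Put $Y=((1+\eta)X)^{1/g}$, and let $p$ be the least prime with $p\ge Y$.

Ingham's theorem on prime gaps [14] gives $p=Y+O(Y^{2/3})$, so $p/Y=1+O(1/\log n)$. Also,
$$1\le Y/Q\le(2Q)^{1/g}=1+O\big((\log\log n)^2/\log n\big).$$
Hence
$$Q\le p=(1+o(\eta))Q,\qquad(1+\eta)X\le p^g=(1+o(1))X.$$
Put $m'=(Q-1)/(\bar q-1)$. Then $m'\ge P$ and
$$m'p^{g-1}=\frac{Q-1}{p}\cdot\frac{p^g}{\bar q-1}\ge(1-o(\eta))(1+\eta)n\ge n.$$
We can therefore cut $x$ into at most $p^{g-1}$ consecutive blocks $x^{(1)},x^{(2)},\dots$ of length $m'$, the last possibly shorter.

Embed $\Sigma_q$ in $\mathbb F_{\bar q}\subseteq\mathbb F_Q$, and let $\zeta$ be a primitive element of $\mathbb F_Q$. For a block $u$, put
$$\sigma(u)=\sum_l(-\zeta)^lu_l.$$
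We have $\zeta^l\in\mathbb F_{\bar q}$ only when $m'\mid l$. So the elements $(-\zeta)^l$, $l\in[m']$, are pairwise linearly independent over $\mathbb F_{\bar q}$. Hence $\sigma$ changes when one or two symbols of the block change. By the computation in (5), it also changes under a flip of length less than $P$.

Fix an injection $\iota:\mathbb F_Q\to\mathbb F_p$ and distinct vectors $v_1,v_2,\ldots\in\mathbb F_p^g$ with first coordinate $1$. These vectors are pairwise linearly independent. Define
$$f_6(x)=\sum_i\iota\big(\sigma(x^{(i)})\big)\,v_i\in\mathbb F_p^g.$$
A pair at Hamming distance at most two, or a flip of length less than $P\le m'$, differs in exactly one or two blocks. In each such block $\sigma$ changes. The change in $f_6$ is thus a combination of one or two of the $v_i$ with nonzero coefficients, and is nonzero.

Since $p^g\sim\bar\omega_6$, this completes the proofs of Lemma 6 and Theorem 1. ∎

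## Appendix A. Proof of Claims 1 and 2

An *error pattern* consists of a set of deleted positions and a disjoint set of substituted positions, together with their new symbols.

### A. Proof of Claim 1

Assume the intersection is nonempty. Fix a sequence $z^*$ in it, and patterns producing $z^*$ from $x$ and from $y$. Cut $z^*$ wherever either pattern makes a deletion, and discard each symbol substituted by either pattern. This leaves at most $2T+1$ *pieces*.

The pieces occur as disjoint substrings of both $x$ and $y$, in the same order. The starting positions of a piece in $x$ and in $y$ differ by at most $t$. Together the pieces cover all but at most $2T$ positions of $x$.

Put $K=2L(2T+1)$, and call a piece *long* if its length is at least $2K$. Let $Z$ consist of the positions of $x$ outside the long pieces, together with the first and last $K$ positions of each long piece. Then $|Z|=O(L)$.

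Let $W_{i,j}$ be the set of members of $B_{a'-i,b'-j}(y)$ that can be obtained from $x$ by $a-i$ deletions and at most $b-j$ substitutions, all at positions in $Z$. These sets satisfy the stated size bound. Every ball $B_{i,j}(w)$ with $w\in W_{i,j}$ lies in $B_{a,b}(x)\cap B_{a',b'}(y)$.

Conversely, take any $z$ in this intersection, produced by patterns $\mathcal E$ on $x$ and $\mathcal E'$ on $y$. Split the first $K$ symbols of a long piece into $2T+1$ windows of length $2L$. The two patterns have at most $2T$ errors in total. So some window is untouched both by $\mathcal E$ in $x$ and by $\mathcal E'$ in $y$.

The two patterns carry this window to substrings of $z$ whose starting positions differ by at most $2t$. A nonzero difference would be a period of the window, contrary to the regularity of $x$. So both patterns carry it to the same place. The same argument gives such a window among the last $K$ symbols of the piece.

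Call the part of the piece strictly between these two windows its *core*. Both patterns turn the core into the same substring of $z$, namely the one between the images of the windows. They therefore delete equally many symbols from it.

Let $i$ be the total number of deletions that each pattern makes in the cores. Let $j$ be the smaller of their total numbers of substitutions in the cores. Form $w$ from $z$ by replacing the image of each core by the core itself. Then $z\in B_{i,j}(w)$.

The errors of $\mathcal E'$ outside the cores show that $w\in B_{a'-i,b'-j}(y)$. The errors of $\mathcal E$ outside the cores produce $w$ from $x$. They lie in $Z$ and consist of $a-i$ deletions and at most $b-j$ substitutions. Hence $w\in W_{i,j}$. ∎

### B. Proof of Claim 2

Put $r=r(x)$. The result of $a$ deletions is determined by how many symbols are deleted from each run. Therefore
$$|B_{a,b}(x)|\le\binom{r+a-1}{a}\sum_{j=0}^b\binom nj(q-1)^j,$$
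which gives the upper estimate.

For the lower estimate, consider patterns with exactly $a$ deletions, each at the last position of a run, and exactly $b$ substitutions. Require the errors to be more than $3L$ apart and more than $3L$ from the right end. There are $r^a((q-1)|x|)^b$ ordered choices of errors, of which $O(Ln^{a+b-1})$ violate the spacing requirement. The number of patterns is thus
$$\frac{r^a((q-1)n)^b}{a!\,b!}-O(Ln^{a+b-1}).$$

It remains to show that different patterns give different outputs. Let $i$ be the first position at which two patterns act differently. They produce the same output from $x_{[1,i-1]}$.

- If only one has an error at $i$, its next output symbol differs from $x_i$, while the other outputs $x_i$. For a deletion, this uses $x_{i+1}\ne x_i$.
- If both substitute at $i$, their next output symbols differ.
- If one deletes and the other substitutes, then after one more symbol their outputs continue with $x_{[i+2,i+2L+1]}$ and $x_{[i+1,i+2L]}$, respectively. These differ, because $x$ has no constant substring of length $2L$. ∎
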